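# The limits of SCORE, especially for strong signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCORE clusters a network after dividing its leading eigenvectors by the first one. Its theory assumes that the first eigenvalue is isolated and that the first eigenvector has the same order of magnitude on all communities. This assumption has been thought to exclude only easy networks. We show that SCORE and SCORE+ can fail badly on such networks, and we characterize when.

We first consider degree-corrected block models in which the expected degree between any two linked communities is at least logarithmic. We prove a relative entry-wise bound for the first eigenvector, which needs no eigengap and holds however small the entries are. We then show that a single number decides between perfect clustering and the merging of entire communities. The degree assumption and the threshold carry factors polynomial in the number of communities, their imbalance, the degree heterogeneity and the conditioning of the model. One consequence is that on a chain of $K\gg\log n$ communities, one of them denser than the rest, both methods can misclassify a fraction $1-o(1)$ of the nodes at a signal-to-noise ratio polynomial in $n$.

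For two communities with homogeneous degrees inside each, we also treat polynomially smaller cross-degrees. We obtain a necessary and sufficient condition for consistency and, when the two degrees differ, the sharp threshold for perfect clustering. Finally, we give a linear normalization that has none of these failures.

## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes. The nodes form $K\ge2$ communities $\mathcal C_1,\dots,\mathcal C_K$, of sizes $n_1,\dots,n_K$, and $z_i$ is the label of node $i$. Given $(A,K)$, we wish to recover the labels. We write $\mathrm{Hamm}$ for the fraction of wrong labels, minimized over relabelings.

Removing edges between communities should make this task easier. This paper shows that for two widely used methods it can have the opposite effect.

### 1.1 The degree-corrected block model (DCBM)

In the DCBM, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
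$$\Omega_{ij}=\theta_i\theta_jP_{z_iz_j}.$$
Here $\theta_i>0$, and $P$ is a symmetric nonnegative $K\times K$ matrix with unit diagonal. Let $\theta^{(k)}$ be $\theta$ with its entries outside $\mathcal C_k$ set to zero. The nonzero eigenvalues $\lambda_1,\dots,\lambda_K$ of $\Omega$, ordered by magnitude, are those of the $K\times K$ matrix with entries $P_{kl}\|\theta^{(k)}\|\|\theta^{(l)}\|$. The usual signal-to-noise ratio (SNR) is $|\lambda_K|/\sqrt{\lambda_1}$.

### 1.2 The orthodox SCORE and SCORE+

Let $D_i$ be the degree of node $i$. For $\delta\in(0,\infty]$, put
$$\tau=\delta\max_iD_i,\qquad s_i=(1+D_i/\tau)^{-1/2},\qquad S=\mathrm{diag}(s_i),\qquad L=SAS.$$
Let $(\hat\lambda_j,\hat\xi_j)$ be the eigenpairs of $L$ in decreasing order of $|\hat\lambda_j|$, with $\hat\xi_1$ the Perron vector.

- **Orthodox SCORE** [4] takes $\delta=\infty$, so that $L=A$. It applies $k$-means to the points $(\hat\xi_j(i)/\hat\xi_1(i))_{2\le j\le K}$.
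- **SCORE+** [5] takes a finite $\delta$, so that $L$ is a multiple of the regularized Laplacian. It multiplies coordinate $j$ by $\hat\lambda_j/\hat\lambda_1$ before applying $k$-means.

SCORE+ adds one more eigenvector when $1-\hat\lambda_{K+1}/\hat\lambda_K\le0.1$. With high probability this does not happen in our settings. Throughout, $k$-means returns a global minimizer of its objective.

Jin, Ke and Luo [5] proved that the orthodox SCORE has an exponentially small error, and clusters perfectly, when the SNR is large enough. They assume what we call the *Perron condition* on the $K\times K$ matrix above. It has two parts.

- *Gap*: the top eigenvalue is separated from the others by a constant fraction of its size.
- *Flatness*: all entries of the top eigenvector have the same order.

Versions of this condition also appear in [4, 6, 7]. It is justified in [5] on the ground that it excludes only cases, such as nearly disconnected networks, where the communities are easy to tell apart. Whether SCORE tells them apart was not addressed.

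### 1.3 Contribution of this paper

We study both methods without the Perron condition.

1. **A relative entry-wise bound** (Theorem 2.1). If the nonzero cross-degrees are at least logarithmic, we determine $\hat\xi_1$ on each community up to a common amplitude and a factor close to 1. The amplitude may be exponentially small in $K$.
2. **A dichotomy** (Theorem 2.2). In the same setting, one number $\Gamma$ separates perfect clustering from the merging of whole communities. It can be arbitrarily large when the SNR is large. Corollaries 2.1 and 2.2 give two explicit cases. Proposition 2.1 shows that thresholding the ratios at a diverging level, such as the $\log n$ suggested in [4, 5], is not a general cure.
3. **Two nearly disconnected communities** (Theorem 2.3). For two homogeneous communities with different degrees, the error is governed by the cross-degree and not by the SNR. As the cross-degree decreases, consistency is repeatedly lost and regained.
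4. **A repair** (Theorem 3.1). A different linear denominator gives perfect clustering with no Perron condition and no condition on the cross-degrees.

Entry-wise eigenvector bounds such as those in [1, 9, 10] are additive. They do not control a ratio whose denominator is smaller than the additive error. Our proof runs the leave-one-out method of [1] in norms weighted by the unknown amplitudes. Relative perturbation bounds are classical for Markov chains [12], but they require each matrix entry to change by a small factor, which is false for $A$ and $\Omega$.

Localization of Perron vectors is familiar in physics [2, 11], and the effect of Laplacian normalization on within-cluster spread was studied in [13]. We know of no earlier characterization of when SCORE fails in the absence of the Perron condition.

### 1.4 Content and notations

Section 2 states the main results, Section 3 presents the repair, and Section 4 contains the proofs. We write $\|\cdot\|$ for the Euclidean and spectral norms. The matrix $\hat\Xi=[\hat\xi_1,\dots,\hat\xi_K]$ has rows $\hat\Xi_i'$, and $\hat\Lambda=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_K)$. Unless stated otherwise, every result covers both the orthodox SCORE and SCORE+.

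## 2 SCORE without the Perron condition: perfect clustering and merging

We collect the usual regularity parameters in one number $N\ge2$, which may grow with $n$:
$$K\le N,\quad \min_kn_k\ge \frac nN,\quad \frac{\theta_{\max}}{\theta_{\min}}\le N,\quad \max_{k,l}P_{kl}\le N,\quad \|P^{-1}\|\le N,\quad \delta\ge\frac1N,\quad \max_{i,j}\Omega_{ij}\le\frac12. \tag{2.1}$$
Let $d=\|\theta\|^2$. Up to powers of $N$, every expected degree is $d$, the SNR is $\sqrt d$, and a node of $\mathcal C_k$ has $dP_{kl}$ expected neighbors in $\mathcal C_l$.

For the first two theorems we assume that, for a sufficiently large absolute constant $C_0$,
$$P\text{ is irreducible},\qquad \kappa:=d\min\{P_{kl}:P_{kl}>0\}\ \ge\ N^{C_0}\log n. \tag{2.2}$$
Zero entries of $P$ are allowed. Put $\gamma=\sqrt{\log n/\kappa}$.

Let $\bar S=\mathrm{diag}(\bar s_i)$ be defined like $S$, with expected degrees in place of degrees. Set
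$$\bar u_k=\bar S\theta^{(k)}/\|\bar S\theta^{(k)}\|,\qquad M_{kl}=P_{kl}\|\bar S\theta^{(k)}\|\,\|\bar S\theta^{(l)}\|.$$
Let $\mu$ be the Perron root of $M$, and let $\eta=(\eta_1,\dots,\eta_K)'$ be its unit Perron vector. The *amplitude* of community $k$ is
$$a_k=\Big(\sum_{i\in\mathcal C_k}\hat\xi_1(i)^2\Big)^{1/2}.$$

**Theorem 2.1.** *Assume (2.1) and (2.2). For an absolute constant $C$, with probability $1-o(n^{-3})$,*
$$\max_k\max_{i\in\mathcal C_k}\left|\frac{\hat\xi_1(i)}{a_k\bar u_k(i)}-1\right|\le N^C\gamma .$$
*If, in addition,*
$$\text{all other eigenvalues of }M\text{ are at most }(1-1/N)\mu, \tag{2.3}$$
*then also $\max_k|a_k/\eta_k-1|\le N^C\gamma$.*

The theorem suggests the following picture. SCORE places community $k$ at distance about $1/a_k$ along an axis of its own. One edge from $i\in\mathcal C_k$ to $\mathcal C_l$ changes $\hat\xi_1(i)$ by a relative amount $a_l/(da_k)$, and the number of such edges fluctuates by $\sqrt{dP_{kl}}$. This leads us to define
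$$\sigma=\max_{k\ne l}\sqrt{\frac{P_{kl}}d}\,\frac{a_l}{a_k^2},\qquad \Gamma=\sigma\,a_{(2)},$$
where $a_{(2)}$ is the second largest amplitude. The number $\Gamma$ compares the largest spread of a community with the smallest distance between two communities.

**Theorem 2.2.** *Assume (2.1) and (2.2). For an absolute constant $C$, the following hold with probability $1-o(n^{-3})$.*

*(a) If $\Gamma\le N^{-C}$, then $\mathrm{Hamm}=0$.*

*(b) All nodes of all communities with $\sigma a_k\ge N^C$ receive the same label. In particular, if $\Gamma\ge N^C$, two entire communities are merged and $\mathrm{Hamm}\ge1/N$.*

*Under (2.3), the same holds with each $a_k$ replaced by the deterministic $\eta_k$.*

For bounded $N$, the criterion is therefore necessary and sufficient up to a constant factor. In the remaining results of this section, $\delta$ is fixed and $\max\Omega_{ij}\le1/2$.

**Corollary 2.1 (a cube-root law).** *Take three communities of equal size, equal $\theta_i$, and*
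$$P=\begin{pmatrix}1&1/2&\epsilon\\1/2&1&\epsilon\\ \epsilon&\epsilon&1\end{pmatrix},\qquad \epsilon\to0,\quad d\epsilon/\log n\to\infty .$$
*With probability tending to one, the clustering is perfect if $d\epsilon^3\to\infty$, and $\mathcal C_1\cup\mathcal C_2$ receives a single label if $d\epsilon^3\to0$.*

Making the third community easier to find thus destroys the recovery of the other two.

**Corollary 2.2 (a chain).** *Take $K$ communities of equal size. Let $\theta_i^2=2\vartheta$ on $\mathcal C_1$ and $\theta_i^2=\vartheta$ elsewhere. Let $P_{kl}=\epsilon$ for $|k-l|=1$ and $P_{kl}=0$ for $|k-l|>1$, where $\epsilon>0$ is a small enough constant depending on $\delta$. Suppose $K/\log n\to\infty$ and $d\ge K^C\log n$ for a large enough constant $C$. Then $\mathrm{Hamm}\to1$ in probability.*

One may take $K\asymp\log^2n$ and $d=\sqrt n$. This model satisfies every assumption of the perfect clustering theorem of [5] except flatness.

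**Proposition 2.1 (thresholding).** *Take five communities of equal size and equal $\theta_i$. Let $P_{12}=3/4$, $P_{34}=P_{35}=1/4$ and $P_{13}=\epsilon$, with the other entries above the diagonal zero. Suppose $\log n/d\ll\epsilon\ll d^{-1/2}$. There is a constant $c>0$ such that, for any $T_n\to\infty$, the orthodox SCORE with ratios thresholded at $\pm T_n$ has $\mathrm{Hamm}\ge c$ with probability tending to one.*

We next go below the cross-degrees allowed by (2.2). Let $K=2$ and $n_k/n\to\pi_k\in(0,1)$, and let $\theta$ be constant on each community. Write $d_k=\|\theta^{(k)}\|^2$ and $\epsilon=P_{12}$. Let $x_0$ be the expected number of neighbors in $\mathcal C_1$ of a node of $\mathcal C_2$. We assume that, for some constant $B$,
$$\frac{d_2}{d_1}\to r\in(0,1],\qquad \frac{d_2}{\log n}\to\infty,\qquad d_2^{-B}\le\epsilon\to0,\qquad nx_0\to\infty. \tag{2.4}$$
The last condition says that the expected number of cross edges diverges. It implies the lower bound on $\epsilon$ when $d_2$ is at least a positive power of $n$. Define
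$$x_t=x_0d_2^{\,t}\quad(t=0,1,2,\dots),\qquad \rho=\frac{r(1+\delta)}{r+\delta},$$
with $\rho=r$ for the orthodox SCORE.

**Theorem 2.3.** *Consider this two-community model under (2.4).*

*(a) $\mathrm{Hamm}\to0$ in probability if and only if $r=1$ or $\min_{t\ge0}|\log x_t|\to\infty$.*

*(b) Suppose $r<1$ and $x_t\to x\in(0,\infty)$ for some fixed $t$. Let*
$$Z\sim\mathrm{Poisson}(x),\qquad Y=\frac1{\rho+(1-\rho)Z/x},$$
*and let $\nu$ be the mixture of a point mass at $0$ and the law of $Y$, with weights $\pi_1,\pi_2$. Each optimal 2-means partition of $\nu$ has upper cell $\{Z<j\}$, with $j$ in a finite set $J$ of positive integers. With $e_j=\pi_2\mathbb P(Z\ge j)$,*
$$\min_{j\in J}\big|\mathrm{Hamm}-\min(e_j,1-e_j)\big|\to0\quad\text{in probability.}$$

*(c) Suppose $r<1$. Put $\beta=(2-\rho)/(1-\rho)$ and $h=\beta\log\beta-\beta+1$. Then*
$$\mathbb P(\mathrm{Hamm}=0)\to\begin{cases}1,&\liminf hx_0/\log n>1,\\0,&\limsup hx_0/\log n<1.\end{cases}$$
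*In the second case, if also $x_0\to\infty$, then $\mathrm{Hamm}=\exp\{-(1+o_P(1))hx_0\}$.*

For example, take equal sizes, $d_1=2d_2$ and $x_0=1$. Comparing the possible cuts gives $J=\{2\}$ for the orthodox SCORE. Its error tends to $1/2-1/e\approx13\%$, however fast $d$ grows. Within the range (2.4), the same error recurs at $x_0=d_2^{-1},d_2^{-2},\dots$, while the error vanishes on the scales in between.

Part (c) also shows that the $\log n$ in (2.2) cannot be replaced by a smaller order. For $K\ge3$, we leave open the case where some cross-degree is positive but violates (2.2).

## 3 A refinement, especially for strong signals

The failures above come from the denominator. Dividing each row of $\hat\Xi$ by its Euclidean norm avoids the Perron condition [8, 10]. However, it gives up the linear denominator, which is the source of the simplex geometry used in [6].

A linear denominator can be kept. Let $\hat w=\hat\Xi\hat\Xi'\mathbf 1_n$ be the projection of the all-ones vector onto the leading eigenspace. Apply $k$-means to the points $\hat\Xi_i/\hat w(i)$. As in SCORE, these points lie in an affine hyperplane of $\mathbb R^K$.

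**Theorem 3.1.** *Assume (2.1) and $d\ge N^{C_0}\log n$. With probability $1-o(n^{-3})$, this procedure has $\mathrm{Hamm}=0$. The matrix $P$ may be reducible, and its off-diagonal entries may be arbitrarily small.*

## 4 Proofs

In this section, $x\lesssim y$ and $x=O(y)$ mean $|x|\le N^Cy$ for an absolute constant $C$, and $x\approx y$ means $x\lesssim y\lesssim x$. Put $\gamma_0=\sqrt{\log n/d}$, so that $\gamma_0\le\gamma$. The constant $C_0$ is chosen last. Hence a quantity that is $O(\gamma_0)$, or $O(\gamma)$ under (2.2), is smaller than any negative power of $N$ that we need.

### 4.1 Analysis of empirical eigenvectors

Here we assume only (2.1) and $d\ge N^{C_0}\log n$. Let $W=A-\Omega$, diagonal included, and let $W^{kl}$ be its $\mathcal C_k\times\mathcal C_l$ block. Put $m_{kl}=\max(dP_{kl},\log n)$ if $P_{kl}>0$, and $m_{kl}=0$ otherwise.

We use [8, Theorem 5.2]. Suppose a graph has independent edges with probabilities at most $m/n$, where $m\ge\log n$. Then for each $q$, its adjacency matrix is within $C_q\sqrt m$ of its mean with probability at least $1-n^{-q}$. Apply this to each block, and apply Bernstein's inequality to the degrees. With probability $1-o(n^{-3})$,
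$$\|W^{kl}\|\lesssim\sqrt{m_{kl}},\qquad D_i\approx d,\qquad s_i=\bar s_i(1+O(\gamma_0))\approx1. \tag{4.1}$$

Define $u_k$ and $\hat M$ like $\bar u_k$ and $M$, with $S$ in place of $\bar S$, and let $U=[u_1,\dots,u_K]$. Then $u_k(i)\approx n^{-1/2}$ on $\mathcal C_k$, and
$$L=U\hat MU'+SWS.$$
By Weyl's inequality, $|\hat\lambda_j|\approx d$ for $j\le K$ and $|\hat\lambda_{K+1}|\lesssim\sqrt d$. In particular, SCORE+ uses $K$ eigenvectors.

For a positive vector $b\in\mathbb R^K$, define
$$\|y\|_b=\max_i\frac{|y_i|}{b_{z_i}},\qquad \Delta(b)=\max_k\sum_l\frac{\sqrt{m_{kl}\log n}}{d}\,\frac{b_l}{b_k}.$$
Note that $\Delta(b)\ge\gamma_0$.

**Lemma 4.1.** *There is an absolute constant $C_1$ such that, with probability $1-o(n^{-3})$, the following holds simultaneously for all positive $b$ with $\Delta(b)\le N^{-C_1}$. For $j\le K$ and $y_j=\hat\lambda_j^{-1}U\hat MU'\hat\xi_j$,*
$$\|\hat\xi_j-y_j\|_b\lesssim\Delta(b)\|y_j\|_b .$$

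*Proof.* Write $\Delta=\Delta(b)$, and let $[y]=\max_k\|y|_{\mathcal C_k}\|/b_k$. Then $\|y\|_b\le[y]\le\sqrt n\|y\|_b$. By (4.1), $[Wy]\lesssim d\Delta[y]$.

First treat $\lambda$ and $\tau$ as fixed numbers with $|\lambda|\approx d$ and $0\le1/\tau\lesssim1/d$. Let $H=\mathrm{diag}(1+D_i/\tau)$. For large $C_1$, a Neumann series shows that $(\lambda H-W)^{-1}$ has norm $O(1/d)$ with respect to $[\cdot]$. The same holds after deleting a node.

Fix a community $m$, and put $g=(\lambda H-W)^{-1}\theta^{(m)}$. Let $H^{(i)},W^{(i)},g^{(i)}$ be the corresponding objects for the network with node $i$ deleted; set $g^{(i)}=0$ if the inverse does not exist. The vector $g^{(i)}$ is independent of the edges at $i$. Bernstein's inequality gives, for $i\in\mathcal C_k$,
$$\Big|\sum_{j\in\mathcal C_l\setminus\{i\}}W_{ij}g^{(i)}_j\Big|\lesssim\sqrt{m_{kl}\log n}\,\max_{j\in\mathcal C_l\setminus\{i\}}|g_j^{(i)}|. \tag{4.2}$$
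With probability $1-o(n^{-3})$, this holds for all $i,l,m$ and all $(\lambda,1/\tau)$ in a grid of mesh $n^{-10}$. This event does not involve $b$, and the rest of the proof is deterministic.

On the coordinates other than $i$,
$$(\lambda H^{(i)}-W^{(i)})(g-g^{(i)})=\big(W_{ji}g_i-(\lambda/\tau)A_{ji}g_j\big)_{j\ne i}.$$
The restriction of the right side to $\mathcal C_l$ has norm
$$\lesssim\big(\sqrt{m_{kl}}\,b_k+\sqrt d\,b_l\big)\|g\|_b\lesssim d\Delta\, b_l\|g\|_b.$$
Hence $[g-g^{(i)}]\lesssim\Delta\|g\|_b$, and so $\|g^{(i)}\|_b\lesssim\|g\|_b$.

Split $(Wg)_i$ into its diagonal term, the contribution of $g^{(i)}$, and that of $g-g^{(i)}$. By (4.1) and (4.2),
$$\|Wg\|_b\lesssim d\Delta\|g\|_b.$$
Since $\lambda Hg=\theta^{(m)}+Wg$, we get $\|g\|_b\lesssim\|\theta^{(m)}\|_b/d$. Therefore
$$\|Wg\|_b\lesssim\Delta\|\theta^{(m)}\|_b. \tag{4.3}$$
Moving $(\lambda,1/\tau)$ to the nearest grid point changes $g$ by $O(n^{-5}\|g\|_b)$ in the norm $[\cdot]$. So (4.3) holds off the grid as well.

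Now take $\lambda=\hat\lambda_j$ and the actual $\tau$. The vector $x=S\hat\xi_j$ solves $(\lambda H-W)x=\Omega x$. The right side is a combination of the $\theta^{(m)}$, which have disjoint supports. Thus (4.3) gives $\|Wx\|_b\lesssim\Delta\|\Omega x\|_b$. Finally, $\lambda y_j=S\Omega x$ and $\lambda(\hat\xi_j-y_j)=SWx$. ∎

Take $b=\mathbf 1_K$, for which $\Delta(b)\lesssim\gamma_0$. Since $\|y_j\|_\infty\lesssim n^{-1/2}$, each $\hat\xi_j$ is entry-wise within $O(\gamma_0n^{-1/2})$ of a vector in the range of $U$. Writing $o_k=\hat\Xi'u_k$, we obtain
$$\hat\Xi_i=u_k(i)\big(o_k+O(\gamma_0)\big)\quad(i\in\mathcal C_k),\qquad o_k'o_l=1\{k=l\}+O(\gamma_0). \tag{4.4}$$
The second statement follows from the first and $\hat\Xi'\hat\Xi=I$.

### 4.2 Proof of Theorem 2.1

Under (2.2), the network is connected with probability $1-o(n^{-3})$. Then $\hat\xi_1$ and $b:=U'\hat\xi_1$ are positive. We keep this $b$ through Section 4.4.

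By (4.1) and Bernstein's inequality for the sums $\sum_{i\in\mathcal C_k}A_{ji}\bar s_i^2\theta_i$,
$$(Lu_k)(j)=(1+O(\gamma))\hat M_{kl}u_l(j)\qquad\text{for all }k,l\text{ and }j\in\mathcal C_l.$$
Both sides vanish if $P_{kl}=0$. Multiply by $\hat\xi_1(j)$ and sum over $j$. All terms are nonnegative, so the relative error is preserved:
$$\hat\lambda_1b_k=(1+O(\gamma))(\hat Mb)_k. \tag{4.5}$$
In particular, $P_{kl}b_l\lesssim b_k$. Since $\sqrt{m_{kl}\log n}\le\gamma dP_{kl}$, it follows that $\Delta(b)\lesssim\gamma$.

By (4.5), $y_1(i)=(1+O(\gamma))b_ku_k(i)$ on $\mathcal C_k$. Lemma 4.1 now gives
$$\hat\xi_1(i)=(1+O(\gamma))\,b_ku_k(i),\qquad i\in\mathcal C_k. \tag{4.6}$$
Hence $a_k=(1+O(\gamma))b_k$, and the first claim follows from (4.1).

Now assume (2.3). By (4.5), all the ratios $(Ma)_k/a_k$ agree up to a factor $1+O(\gamma)$. The Perron root $\mu$ lies between the smallest and the largest of them. So $Ma=\mu Ta$ for a diagonal matrix $T=I+O(\gamma)$.

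Choose $k_*$ with $\eta_{k_*}^2\ge1/K$. Let $V$ and $\tilde V$ be $\mu I-M$ and $\mu T-M$ with row and column $k_*$ removed. A unit vector $y$ with $y_{k_*}=0$ has $(y'\eta)^2\le1-1/K$. So (2.3) gives $V\succeq\mu I/(NK)$. Consequently $\tilde V$ lies between $(1\pm O(\gamma))V$ in the positive semidefinite order, and corresponding principal minors agree up to a factor $1+O(\gamma)$.

For $k\ne k_*$, Cramer's rule gives
$$\frac{\eta_k}{\eta_{k_*}}=\sum_{\omega}\Big(\prod_{(l,m)\in\omega}M_{lm}\Big)\frac{\det V[\omega^c]}{\det V}.$$
The sum is over self-avoiding paths $\omega$ from $k$ to $k_*$, and $V[\omega^c]$ omits the vertices of $\omega$. The same formula with $\tilde V$ gives $a_k/a_{k_*}$. All summands are nonnegative, so the two ratios agree up to $1+O(\gamma)$. Both $a$ and $\eta$ are unit vectors, which proves the second claim. ∎

### 4.3 Two properties of $k$-means

**Lemma 4.2.** *Consider an optimal $k$-means partition of $y_1,\dots,y_n\in\mathbb R^K$ into $K$ nonempty clusters. Let $c(i)$ be the center assigned to $i$, and let $s$ be the smallest distance between two centers.*

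*(i) If $I$ is contained in one cluster, then $\|\sum_{i\in I}(y_i-c(i))\|^2\le|I|ns^2$. Consequently $n^{-1}\sum_i\|y_i-c(i)\|\le2K^2s$.*

*(ii) If the points indexed by $I$ have diameter at most $R$, and $|I|>24KnR/s$, then $I$ is contained in one cluster.*

*Proof.* (i) One of the two closest centers is not the center of $I$. Delete it, and assign its points to the other center of the pair. This costs at most $ns^2$. Then open a new center at the mean of $I$. This gains $\|\sum_I(y_i-c(i))\|^2/|I|$, so optimality gives the first claim. For the second, apply the first to the points of each cluster that lie above, or below, their center in each coordinate.

(ii) The hypothesis forces $R\le s/8$. Suppose $I$ meets two clusters. Let $I_1$ be its largest part, with center $c_1$. Let $y_0$ be a point of $I$ with another center $c_2$, and put $t=\|y_0-c_2\|$. Every point is assigned to a nearest center, so for $i\in I_1$,
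$$t-R\le\|y_i-c_1\|\le\|y_i-c_2\|\le t+R.$$
Thus $s\le2(t+R)$, which gives $t\ge3s/8\ge3R$.

Assigning $I_1$ to $c_2$ costs at most $4Rt|I_1|$. Recentering the enlarged cluster gains at least
$$n^{-1}\Big\|\sum_{I_1}(y_i-c_2)\Big\|^2\ge\frac{4t^2|I_1|^2}{9n}.$$
So $|I|/K\le|I_1|\le9nR/t\le24nR/s$, a contradiction. ∎

### 4.4 Proof of Theorem 2.2

Since $a_k\approx b_k$, we may define $\sigma$ and $\Gamma$ using $b$. Under (2.3) we also have $\eta_k\approx b_k$, which gives the last sentence of the theorem. Put
$$p_i=\hat\Xi_i/\hat\xi_1(i),\qquad q_i=\hat\Lambda p_i/\hat\lambda_1,\qquad v_k=o_k/b_k.$$
The first coordinates of $p_i$ and $q_i$ equal 1. So the orthodox SCORE clusters the $p_i$, and SCORE+ clusters the $q_i$. The map between them distorts distances by a factor $\approx1$, and every estimate below transfers from one to the other. By (4.4) and (4.6),
$$\|p_i-v_k\|\lesssim\gamma/b_k\quad(i\in\mathcal C_k),\qquad \|v_k-v_l\|\approx1/b_k+1/b_l\quad(k\ne l). \tag{4.7}$$

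**Step 1: an exact identity.** Let $Q_{kl}=\hat M_{kl}b_l/(\hat Mb)_k$ and $\bar v_k=\sum_lQ_{kl}v_l$. For $i\in\mathcal C_k$, the eigenvector equations give
$$\hat\lambda_1\hat\xi_1(i)(q_i-\bar v_k)=\sum_jL_{ij}\big(\hat\Xi_j-\hat\xi_1(j)\bar v_k\big).$$
The part $U\hat MU'$ of $L$ contributes $u_k(i)\sum_l\hat M_{kl}(o_l-b_l\bar v_k)$, which is zero. Therefore
$$q_i-\bar v_k=\frac{s_i}{\hat\lambda_1\hat\xi_1(i)}\sum_jW_{ij}\,s_j\hat\xi_1(j)\,(p_j-\bar v_k). \tag{4.8}$$

**Step 2: every spread is $O(\sigma)$.** Let $|\cdot|_k$ denote the root mean square over $\mathcal C_k$. View the right side of (4.8) as a linear map applied to the vectors $p_j-\bar v_k$. By (4.1) and (4.6), its block from $\mathcal C_l$ to $\mathcal C_k$ has norm $O(\alpha_{kl})$ in these norms, where
$$\alpha_{kl}=\sqrt{P_{kl}/d}\;b_l/b_k\lesssim\gamma .$$
We claim that
$$\alpha_{kl}\|v_l-\bar v_k\|\lesssim\sigma\qquad\text{for all }k,l. \tag{4.9}$$
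For $l\ne k$, the inequality $1/b_k\le\max(b_l/b_k^2,\,b_k/b_l^2)$ shows that $\alpha_{kl}(1/b_k+1/b_l)\le2\sigma$. Also $\|\bar v_k\|\lesssim1/b_k$ by (4.5). This proves (4.9) for $l\ne k$. For $l=k$, use
$$v_k-\bar v_k=\sum_{m\ne k}Q_{km}(v_k-v_m),\qquad \alpha_{kk}Q_{km}\lesssim\alpha_{km}.$$

Let $\hat\sigma=\max_k|p-v_k|_k$. The point $v_k$ is the average of the $p_i$ over $\mathcal C_k$ with weights $u_k(i)\hat\xi_1(i)/b_k\approx1/n$. Hence $|p-v_k|_k\lesssim|p-c|_k$ for every constant vector $c$. By (4.8) and (4.9),
$$\hat\sigma\lesssim\max_k|q-\bar v_k|_k\lesssim\sigma+\gamma\hat\sigma .$$
Thus $\hat\sigma\lesssim\sigma$.

**Step 3: part (a).** By Step 2, the optimal $k$-means cost is $O(n\sigma^2)$. So every $v_k$ has a center within distance $O(\sigma)$. If $\Gamma\le N^{-C}$ with $C$ large, (4.7) shows that this distance is less than one tenth of every $\|v_l-v_m\|$, $l\ne m$. These $K$ centers are then distinct, so they are all the centers. By (4.7) again, each point is nearest to the center of its own community.

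**Step 4: one community is spread out at scale $\sigma$.** Let $(k,l)$, $k\ne l$, attain the maximum in $\sigma$. In (4.8), for $j\in\mathcal C_m$, make three replacements:

- $p_j$ by $v_m$;
- $s_j\hat\xi_1(j)$ by $b_m\bar s_j^2\theta_j/\|S\theta^{(m)}\|$;
- $s_i/\hat\xi_1(i)$ by $\|S\theta^{(k)}\|/(b_k\theta_i)$.

By Step 2, (4.1) and (4.6), each changes the right side by $O(\gamma\sigma)$ in $|\cdot|_k$. We obtain
$$q_i-\bar v_k=\sum_m\zeta_{im}c_m+e_i,\qquad \zeta_{im}=\theta_i^{-1}\sum_{j\in\mathcal C_m}W_{ij}\bar s_j^2\theta_j,\qquad |e|_k\lesssim\gamma\sigma .$$
The random vectors $c_m$ do not depend on $i$, and $\|c_m\|\approx b_m\|v_m-\bar v_k\|/(db_k)$.

In the almost orthonormal basis $(o_m)$, the coefficient of $o_k$ in $v_l-\bar v_k$ has magnitude $\hat M_{kk}/(\hat Mb)_k\approx1/b_k$. Consequently
$$\|c_l\|\sqrt{dP_{kl}}\gtrsim\sigma.$$

Fix $t\in(0,1)$ and any ball of radius $t\sigma$. The fraction of $i\in\mathcal C_k$ with $\|e_i\|>t\sigma$ is $O(\gamma^2/t^2)$. Suppose $i$ is any other node of $\mathcal C_k$ and $q_i$ lies in the ball. Projecting onto $c_l$ gives
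$$\Big|\zeta_{il}-\sum_{m\ne l}\chi_m\zeta_{im}-\chi_0\Big|\lesssim t\sqrt{dP_{kl}}, \tag{4.10}$$
for numbers $\chi_m$ that do not depend on $i$.

Condition on the edges outside the block $(k,l)$. The variables $\zeta_{il}$, $i\in\mathcal C_k$, are independent. Each is a sum of independent $O(1)$ terms with total variance $\approx dP_{kl}$. By the Berry–Esseen theorem, (4.10) has probability $O(t+\gamma)$ for each fixed $\chi$.

Slabs in $\mathbb R^K$ have VC dimension at most a constant multiple of $K$. The Vapnik–Chervonenkis inequality, which needs only independence, bounds the deviation of the empirical frequencies by $O(\sqrt{\log n/n})=O(\gamma)$. This holds uniformly in $\chi$, with probability $1-o(n^{-3})$.

Choose $t=N^{-C_2}$ with $C_2$ large, and then choose $C_0$ large. Every ball of radius $t\sigma$ then contains at most a fraction $1/(2K)$ of the points $q_i$, $i\in\mathcal C_k$.

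**Step 5: part (b).** By Step 4, at least half of $\mathcal C_k$ lies at distance $\gtrsim\sigma$ from every $k$-means center. The optimal cost is positive, so no cluster is empty. Lemma 4.2(i) gives $s\gtrsim\sigma$.

Let $I$ be the union of the communities with $\sigma b_m\ge N^C$. By (4.7), its points have diameter $\lesssim N^{-C}\sigma$. If $I$ is nonempty, then $|I|\ge n/N$. For large $C$, Lemma 4.2(ii) puts $I$ in one cluster. ∎

### 4.5 Proofs of Corollaries 2.1–2.2 and Proposition 2.1

*Corollary 2.1.* At $\epsilon=0$, the matrix $M$ has blocks $\{1,2\}$ and $\{3\}$. Their Perron roots have ratio $(1+3\delta/2)/(1+\delta)>1$, read as $3/2$ when $\delta=\infty$. So (2.1)–(2.3) hold with constant $N$, and $\eta_1=\eta_2\asymp1$. The third row of $M\eta=\mu\eta$ gives $\eta_3\asymp\epsilon$. Hence $\Gamma\asymp\sigma\asymp(d\epsilon^3)^{-1/2}$, and Theorem 2.2 applies. ∎

*Corollary 2.2.* For small $\epsilon$, there is $c=c(\delta)>0$ with $M_{11}\ge(1+c)M_{kk}$ for all $k\ge2$. The nonzero off-diagonal entries of $M$ are at most a constant times $\epsilon M_{11}$. So (2.1)–(2.3) hold with $N$ a constant multiple of $K$.

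For small $\epsilon$, the eigenvector equation gives $\eta_k\le(\eta_{k-1}+\eta_{k+1})/3$ for $k\ge2$, where $\eta_{K+1}=0$. Backward induction yields $\eta_k\le\eta_{k-1}/2$. Using the pair $(K,K-1)$ in $\sigma$,
$$\sigma\eta_k\ge\sqrt{\epsilon/d}\;2^{K-k}.$$
By Theorem 2.2(b), all but the last $C'\log d$ communities receive one label, for a constant $C'$. Therefore $\mathrm{Hamm}\ge1-(C'\log d+1)/K\to1$. ∎

*Proposition 2.1.* Here (2.1)–(2.3) hold with constant $N$. We have $\eta_1,\eta_2\asymp1$ and $\eta_3\asymp\epsilon$. The vector $\xi=(u_4-u_5)/\sqrt2$ is an eigenvector of $\Omega$ with an eigengap of order $d$. By the Davis–Kahan theorem, one of the five leading eigenpairs $(\hat\lambda,\hat\xi)$ has $\|\hat\xi-\xi\|=O(d^{-1/2})$. On $\mathcal C_3$,
$$\hat\lambda\hat\xi=\Omega(\hat\xi-\xi)+W\xi+W(\hat\xi-\xi).$$
The first term is constant there, of size $O(\sqrt{d/n})$. The third has norm $O(1)$. The entries of the second are independent and asymptotically normal, with variance $\asymp d/n$.

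By Theorem 2.1, $\hat\xi_1(i)\asymp\epsilon/\sqrt n$ on $\mathcal C_3$. So there is a constant $c'\in(0,1/5)$ such that the thresholded ratio $\hat\xi(i)/\hat\xi_1(i)$ is at least $T'$ on $c'n$ nodes of $\mathcal C_3$, and at most $-T'$ on another $c'n$. Here
$$T'=\min\{T_n,\ c'/(\epsilon\sqrt d)\}\to\infty.$$

Suppose $\mathrm{Hamm}<c'/2$. Then one cluster contains $c'n/2$ nodes of each group, and Lemma 4.2(i) gives $s\gtrsim T'$. The points of $\mathcal C_1\cup\mathcal C_2$ are bounded by (4.7), so Lemma 4.2(ii) puts them in one cluster. This forces $\mathrm{Hamm}\ge1/5$, a contradiction. ∎

### 4.6 Proof of Theorem 2.3

Now $N$ is constant, and all statements hold with probability tending to one. The network is connected, and Section 4.1 applies. Let $b=U'\hat\xi_1$.

The matrix $\hat M$ is asymptotically diagonal, with $\hat M_{22}/\hat M_{11}\to\rho$. If $\rho<1$, then $b_1\to1$ and $b_2\to0$. If $\rho=1$, the argument below applies to either ordering of the communities, so we may assume $b_1\ge b_2$. In both cases, (4.4) shows that $\hat\xi_1$ is constant on $\mathcal C_1$ up to a factor $1+o(1)$.

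**Step 1: a positive series.** Let $L_2$ and $A_2$ be the blocks of $L$ and $A$ on $\mathcal C_2$. Let $\lambda_*$ be the Perron root of $L_2$, and let $\phi$ be its Perron vector, scaled to have mean square 1. The proof of Lemma 4.1 applies to this single block, conditionally on the cross edges. It gives $\phi(i)=1+o(1)$ uniformly. The other eigenvalues of $L_2$ are $O(\sqrt d)$. Also $\hat\rho:=\lambda_*/\hat\lambda_1<1$ and $\hat\rho\to\rho$.

Let $X_i$ be the number of cross edges at $i\in\mathcal C_2$. These are independent binomial variables with mean $x_0$, and they are independent of $A_2$. Solving the eigenvector equation on $\mathcal C_2$ gives
$$\hat\xi_1|_{\mathcal C_2}\ \propto\ \sum_{t\ge0}\hat\rho^{\,t}f_t,\qquad f_t=(L_2/\lambda_*)^tf_0,$$
where $f_0(i)\propto\sum_{j\in\mathcal C_1}L_{ij}\hat\xi_1(j)$. Normalize $f_0$ by $\phi'f_0=n_2$. Since $\sum_iX_i=(1+o(1))n_2x_0$, for each fixed $t$ we have, entry-wise,
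$$f_t=(1+o(1))A_2^tX/x_t .$$

**Step 2: the terms of the series.** There are three cases.

*If $x_t\to0$*, then $f_t$ is supported on at most $(2d_2)^t\sum_iX_i=o(n)$ nodes.

*If $x_t\to\infty$*, then $f_t\to1$ in mean square. For $t=0$ this follows from the binomial variance. For $t\ge1$ it follows from the spectral bound
$$n_2^{-1}\|f_t-\phi\|^2\le(C/d)^t\,n_2^{-1}\|f_0\|^2=(C/d)^t\,O_P(1+1/x_0), \tag{4.11}$$
which holds for all $t$ simultaneously.

*If $x_t\to x\in(0,\infty)$*, then the empirical law of $f_t$ tends to that of $Z/x$. This is immediate for $t=0$, so let $t\ge1$. Then $d_2^t=o(n)$, because $nx_0\to\infty$.

Let $\mathcal S(i)$ be the sphere of radius $t$ around $i$ in $A_2$. In a breadth-first exploration, the size of each new sphere is binomial, with mean $(1+o(1))d_2$ times the previous size. Since $d_2\gg\log n$, we get $|\mathcal S(i)|=(1+o(1))d_2^t$ for all $i$. The row sums of $A_2^t$ have the same asymptotics.

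So, given $A_2$, the difference $(A_2^tX)_i-\sum_{j\in\mathcal S(i)}X_j$ is a nonnegative integer with mean $o(1)$. The sum over $\mathcal S(i)$ is asymptotically Poisson$(x)$. Averaged over pairs $i,i'$, the overlap $|\mathcal S(i)\cap\mathcal S(i')|$ is $O(d_2^{2t}/n)=o(1/x_0)$. These sums are therefore asymptotically independent for most pairs, and Chebyshev's inequality proves the claim.

Pass to a subsequence on which, for a fixed $t$, we have $x_t\to x\in(0,\infty]$ and $x_s\to0$ for all $s<t$. This is possible because $\epsilon\ge d_2^{-B}$. Put
$$F=(1-\hat\rho)\sum_{s\ge0}\hat\rho^{\,s-t}f_s .$$
By (4.11), the terms with $s>t$ sum to $\rho+o(1)$ in mean square. Hence the empirical law of $F$ tends to that of $\rho+(1-\rho)Z/x$. When $x=\infty$, we read $Z/x$ as 1, so that $Y\equiv1$.

**Step 3: small denominators.** Let $\mathcal B_j=\{i\in\mathcal C_2:F_i<(\rho/4)^j\}$. By Step 2, $|\mathcal B_1|=o(n)$. Positivity gives
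$$F\ge L_2F/\hat\lambda_1=(\rho+o(1))A_2F/d_2.$$
So a node of $\mathcal B_{j+1}$ has at least $d_2/2$ neighbors in $\mathcal B_j$. It therefore satisfies $(W\mathbf 1_{\mathcal B_j})_i\ge d_2/3$. By (4.1), $|\mathcal B_{j+1}|\le C|\mathcal B_j|/d$. Summing a geometric series,
$$\sum_{i\in\mathcal B_1}F_i^{-2}\le\sum_{j\ge1}|\mathcal B_j|(4/\rho)^{2j+2}=o(n).$$
Thus the empirical law of $1/F$ tends to that of $Y$, together with its second moment.

**Step 4: parts (a) and (b).** By (4.4), for some random $R>0$ and uniformly in $i$,
$$p_i=(o_1+o(1))/b_1\ \text{ on }\mathcal C_1,\qquad p_i=R\,(o_2+o(1))/F_i\ \text{ on }\mathcal C_2. \tag{4.12}$$

If $\rho=1$ or $x=\infty$, then $Y\equiv1$. The spread of each community is then negligible compared with the distance between them. As in Step 3 of Section 4.4, each community has a center next to it, and $\mathrm{Hamm}\to0$.

If $\rho<1$, then $b_2\to0$ forces $R\to\infty$. After a rescaling and a rotation, the empirical law of the $p_i$, or of the $q_i$, converges in the quadratic Wasserstein distance to $\nu$ placed on a half-line.

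We use two facts on optimal quantization [3, Section 4]. Under such convergence, optimal centers approach the set of optimal centers of the limit. Also, the boundary of an optimal partition carries no mass.

An optimal partition of $\nu$ cuts at the midpoint of its two centers. This midpoint is at least half the mean of $\nu$. So the upper cell is $\{Z<j\}$ for one of finitely many $j\ge1$, and $\mathcal C_1$ falls in the lower cell. This proves (b). Since $0<e_j<1$, part (a) follows by considering subsequences.

**Step 5: part (c).** If $x_0$ tends to a positive constant, (b) excludes perfect clustering.

If $x_0\to0$, every node of $\mathcal C_2$ with a cross edge has $F_i\ge(1-\hat\rho)f_0(i)\to\infty$. Its rescaled point tends to 0, so it joins $\mathcal C_1$. Such a node exists because $nx_0\to\infty$.

Finally, let $x_0\to\infty$. Given $A_2$, the variable $(A_2X)_i$ is binomial with mean $(1+o(1))x_1\gg\log n$. So $f_1=(1+o(1))\phi$ uniformly in $i$. By positivity, the same holds for all $f_s$ with $s\ge1$, uniformly in $s$. Hence
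$$F_i=(1+o(1))\big(\rho+(1-\rho)X_i/x_0\big)\qquad\text{for every }i\in\mathcal C_2.$$
The rescaled centers tend to 0 and 1, so the boundary is at $F_i=2+o(1)$. By (4.12), all of $\mathcal C_1$ is classified correctly. For any fixed $\varepsilon>0$, a node of $\mathcal C_2$ is misclassified if $X_i\ge(\beta+\varepsilon)x_0$, and classified correctly if $X_i\le(\beta-\varepsilon)x_0$.

The success probability of the binomials $X_i$ tends to zero. So for fixed $y>1$,
$$\mathbb P(X_i\ge yx_0)=\exp\{-(1+o(1))x_0(y\log y-y+1)\}.$$
Since the $X_i$ are independent, first and second moment bounds give (c) as $\varepsilon\downarrow0$. ∎

### 4.7 Proof of Theorem 3.1

Let $w_k=u_k'\mathbf 1_n\approx\sqrt n$. By (4.4), $\hat\Xi'\mathbf 1_n=\sum_lw_l(o_l+O(\gamma_0))$. So for $i\in\mathcal C_k$,
$$\hat w(i)=(1+O(\gamma_0))\,w_ku_k(i),\qquad \hat\Xi_i/\hat w(i)=(o_k+O(\gamma_0))/w_k .$$
The points $o_k/w_k$ are at mutual distances $\approx n^{-1/2}$. Every data point is within $O(\gamma_0n^{-1/2})$ of the one for its community. The argument of Step 3 in Section 4.4 gives $\mathrm{Hamm}=0$. ∎
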